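# A Short Convergence Proof for Adaptive Smoothing in First-Order Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the adaptive-smoothing adaptive-stepsize method of Rahimi Baghbadorani, Mohajerin Esfahani, and Grammatico for minimizing the largest eigenvalue of an affine matrix function. We assume that a minimizer exists and that the linear part has norm at most one. Our contribution is a short, self-contained proof of their $\mathcal{O}(1/\varepsilon)$ iteration bound, with their constant. The linesearch cancels the smoothing error and itself forces a large stepsize, so the smoothing schedule needs no analysis. Like the original theorem, this result applies as long as the linesearch has a solution. We also show that, with the standard initialization, the linesearch becomes infeasible within $\mathcal{O}(\varepsilon^{-2/3})$ iterations. After adding a default step, and provided the initial stepsize is no smaller than it, the same proof covers all iterations. The constant is then unchanged for the standard initialization and grows by a factor of at most $\sqrt2$ otherwise.**

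## I. INTRODUCTION

Many design problems in control, including data-driven linear quadratic regulation, lead to semidefinite programs (SDPs) that are too large for second-order solvers. First-order methods are then the usual choice, and their main obstacle is that the largest eigenvalue of a matrix is not differentiable.

Nesterov's remedy [2], [3] is to run the accelerated gradient method [4] on a soft-max of the eigenvalues. It reaches precision $\varepsilon$ in $\mathcal{O}(1/\varepsilon)$ iterations, with a smoothing parameter and a stepsize of order $\varepsilon$ from the start. The methods in [5], [6], [7] let the smoothing parameter decrease instead. Their analyses balance the change of the smoothed objective against the momentum, using a suitable parameter schedule.

The authors of [1] combine such a schedule with a linesearch, and their main theorem [1, Th. 1] is an $\mathcal{O}(1/\varepsilon)$ bound for the resulting method. Their proof, the only one we know, carries a smoothing error through every iteration and telescopes it by means of the schedule. It then invokes a lower bound on the stepsize, which is stated without derivation.

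In this paper, we prove that theorem without either of these steps, under the solvability and scaling conditions implicit in [1] (Assumption 1). We use two consequences of the linesearch test:

- Every accepted stepsize is at least $\varepsilon$. This takes one line and needs only a bound on the gradient, not its Lipschitz constant.
- Every accepted step satisfies a descent inequality against the *non-smooth* objective, with no error term.

The descent inequality already appears as [1, Eq. (14)], but is weakened in [1, Eq. (15)]. Used as it stands, it makes the usual potential of accelerated methods non-increasing. That potential is due to Nesterov [4] and Beck and Teboulle [8]; see also [9]. What we add is the stepsize bound and the observation that no error needs to be tracked.

Next, we examine a premise of [1, Th. 1], namely that the linesearch has a solution at each iteration. With the standard initialization and small $\varepsilon$, this premise fails before the prescribed number of iterations is reached. We therefore add a default step and extend the proof to it in a few lines. A minimum stepsize is a familiar safeguard, used for instance in [10].

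Section II recalls the problem and the method. Section III states the convergence theorem, Section IV treats an infeasible linesearch, and Section V concludes. The proofs are in the Appendix.

**Notation**: $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ are the eigenvalues of $X\in\mathbb{S}^n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Logarithms are natural.

## II. EIGENVALUE MINIMIZATION VIA ADAPTIVE SMOOTHING

### A. Smooth approximation

Let $n\ge2$ and $G_0,\dots,G_m\in\mathbb{S}^n$. Define $\mathcal{G}^*(y)=\sum_{i=1}^m y_iG_i$ and $A(y)=\mathcal{G}^*(y)-G_0$. The objective and its smooth approximation with parameter $\mu>0$ are

$$f(y)=\lambda_1(A(y)),\qquad f_\mu(y)=\mu\log\mathbf{Tr}\exp\big(A(y)/\mu\big).$$

**Assumption 1 (Solvability and scaling)** *The function $f$ attains its minimum $f^\star$ at some $x^\star$, and $\|\mathcal{G}^*(h)\|\le\|h\|$ for all $h\in\mathbb{R}^m$.* ■

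Both conditions are implicit in [1, Th. 1], which is written for $f=\lambda_1$, refers to an optimal solution, and contains no operator norm. The scaling condition holds for $\lambda_1$ on any affine subspace of $\mathbb{S}^n$ with the Frobenius metric. In general, it can be enforced by rescaling $y$.

The following facts are known [3]. We include a proof so that the paper is self-contained.

**Lemma 1 (Soft-max properties)** *Under Assumption 1, for all $\mu>0$:*

*(i) $f\le f_\mu\le f+\mu\log n$;*

*(ii) $f_\mu$ is smooth and convex, and $\|\nabla f_\mu\|\le1$;*

*(iii) $f_\mu$ is non-decreasing in $\mu$, and $\nabla^2f_\mu\preccurlyeq I/\mu$.* ■

Part (iii) is needed only for the default step in Section IV.

### B. Adaptive-smoothing adaptive-stepsize method

Fix a precision $\varepsilon>0$, points $x_1,y_1\in\mathbb{R}^m$, and parameters $a>1$, $b>0$, $\mu_0>0$, $\zeta_0>0$, $\beta_0\ge0$. Set

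$$\tau=\frac{\varepsilon}{2\log n},\qquad \kappa=b+\frac{a}{a-1}.$$

Note that $\tau<\varepsilon$, since $2\log 2>1$. For $k\ge0$, the momentum and smoothing parameters are

$$\beta_{k+1}=\frac{1+\sqrt{1+4\beta_k^2}}{2},\qquad \mu_{k+1}=\max\Big\{\frac{b\beta_k^2\mu_k}{\kappa\beta_{k+1}^2-\beta_k^2},\ \tau\Big\}.\tag{1}$$

For $k\ge1$, the iteration is

$$\begin{cases}
g_k=\nabla f_{\mu_{k+1}}(x_k),\\[2pt]
\zeta_k=\max\Big\{\zeta\in(0,\zeta_{k-1}]\ \Big|\ g_k^\top\nabla f_{\mu_{k+1}}(x_k-\zeta g_k)-\frac12\|g_k\|^2\ge\dfrac{\mu_{k+1}\log n}{\zeta}\Big\},\\[4pt]
y_{k+1}=x_k-\zeta_kg_k,\\[2pt]
x_{k+1}=y_{k+1}+\dfrac{\beta_k-1}{\beta_{k+1}}(y_{k+1}-y_k).
\end{cases}\tag{2}$$

This is [1, Algorithm 3], with the fraction in (1) written so that it is defined at $\beta_0=0$. We call $\beta_0=0$, the choice made in [1, Algorithm 2], the *standard initialization*. We allow every $\beta_0\ge0$ because the constant in [1, Th. 1] does.

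The recursion gives $\beta_1\ge1$ and $\beta_{k+1}\ge\beta_k+\frac12$. Hence, for $k\ge1$,

$$\beta_k^2-\beta_k=\beta_{k-1}^2,\qquad \beta_k\ge\frac{k+1}{2}.\tag{3}$$

## III. CONVERGENCE OF THE METHOD

For $k\ge1$, define

$$\delta_k=f_{\mu_k}(y_k)-f^\star,\qquad u_k=\beta_kx_k-(\beta_k-1)y_k-x^\star,\qquad V_k=\|u_k\|^2+2\zeta_{k-1}\beta_{k-1}^2\delta_k.$$

By Lemma 1(i), $0\le f(y_k)-f^\star\le\delta_k$. The constant of [1, Th. 1] is

$$D=2\sqrt{2\log n\,\big(\|u_1\|^2+\zeta_0\beta_0^2\delta_1+(ab-b+a)\mu_0\zeta_0\beta_0^2\log n\big)}.$$

All three terms in the inner bracket are nonnegative, so

$$V_1\le\frac{D^2}{4\log n}.\tag{4}$$

**Theorem 1 (Convergence of adaptive smoothing)** *Let Assumption 1 hold and $T\ge2$. Suppose that (1)–(2) produces $y_T$, that is, the linesearch has a solution for $k=1,\dots,T-1$. Then*

$$f(y_T)-f^\star\le\frac{2V_1}{\varepsilon T^2}.\tag{5}$$

*In particular, if $T\ge D/\varepsilon$, then $f(y_T)-f^\star\le\varepsilon/(2\log n)<\varepsilon$.* ■

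The last assertion contains [1, Th. 1]. The case $T=1$ concerns only the starting point. With the usual choice $y_1=x_1$ it is immediate: $f$ is $1$-Lipschitz, so $f(y_1)-f^\star\le\|u_1\|\le D\le\varepsilon$.

**Remark 1 (What the proof omits)** The only property of the smoothing schedule that we use is $\mu_k\ge\tau$. There is no counterpart of the error telescoping in [1, Eqs. (22)–(23)], of the final splitting of $\varepsilon$ into two halves, or of a stepsize estimate based on smoothness. Accordingly, $a$ and $b$ play no role in the argument, and (5) has no factor $\log n$. ■

## IV. FEASIBILITY OF THE LINESEARCH

The method (2) is undefined when its linesearch has no solution. This case is not discussed in [1], but it does occur.

**Proposition 1 (Infeasibility of the linesearch)** *Let Assumption 1 hold and $\beta_0=0$. If the linesearch has a solution for $k=1,\dots,K$, then $K^3\le1+12\|u_1\|^2/\varepsilon^2$.* ■

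Thus, for $\beta_0=0$, a fixed $x_1\neq x^\star$, and small $\varepsilon$, the method stops before iteration $D/\varepsilon$. In that regime [1, Th. 1] is vacuous, and so is the last assertion of Theorem 1, although (5) applies until the method stops. We therefore complete the method with a rule that acts only where (2) is undefined.

**Default step**: If the linesearch has no solution at iteration $k$, reset $\mu_{k+1}=\tau$, recompute $g_k$, and take $\zeta_k=\tau$.

The value $\tau$ is the lower bound on the stepsize asserted in the proof in [1].

**Theorem 2 (Convergence with the default step)** *Let Assumption 1 hold and $\zeta_0\ge\tau$. Then (1)–(2) with the default step satisfies, for every $T\ge2$,*

$$f(y_T)-f^\star\le\frac\varepsilon2+\frac{4V_1\log n}{\varepsilon T^2}.\tag{6}$$

*In particular, $f(y_T)-f^\star\le\varepsilon$ if $T\ge D/\varepsilon$ and $\beta_0=0$, or if $T\ge\sqrt2D/\varepsilon$ and $\beta_0\ge0$ is arbitrary.* ■

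**Remark 2 (Keeping the schedule)** The default step may also take $\zeta_k=\tau$ and leave $\mu_{k+1}$ unchanged. Then (6) holds with $V_1$ replaced by $V_1+b(a-1)\mu_0\tau\beta_0^2\log n$, and both iteration counts in Theorem 2 remain valid. ■

## V. CONCLUSION AND FUTURE WORK

Under Assumption 1, the convergence theorem of [1] follows from two direct consequences of its linesearch test and one non-increasing potential. The same potential shows that the test eventually fails under the standard initialization, and that a default step preserves the $\mathcal{O}(1/\varepsilon)$ bound. Like [1, Th. 1], our results concern eigenvalue minimization only. The outer augmented Lagrangian loop of [1] is left for future work.

## APPENDIX

### A. Proof of Theorem 1

Fix $k\in\{1,\dots,T-1\}$, and write $\mu=\mu_{k+1}$ and $g_k^+=\nabla f_\mu(y_{k+1})$.

*Stepsize.* The linesearch test and Lemma 1(ii) give

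$$\frac{\mu\log n}{\zeta_k}\le g_k^\top g_k^+-\frac12\|g_k\|^2\le\frac12\|g_k^+\|^2\le\frac12,\qquad\text{so}\qquad \zeta_k\ge2\mu\log n\ge\varepsilon.\tag{7}$$

*Descent.* For any $z$, we use convexity at $y_{k+1}$, then convexity at $x_k$ together with the test, and finally Lemma 1(i):

$$\begin{aligned}
f_\mu(y_{k+1})&\le f_\mu(x_k)-\zeta_kg_k^\top g_k^+\\
&\le f_\mu(z)-\mu\log n+g_k^\top(x_k-z)-\tfrac{\zeta_k}{2}\|g_k\|^2\\
&\le f(z)+g_k^\top(x_k-z)-\tfrac{\zeta_k}{2}\|g_k\|^2.
\end{aligned}\tag{8}$$

The choices $z=y_k$ and $z=x^\star$ yield

$$\delta_{k+1}\le\delta_k+g_k^\top(x_k-y_k)-\tfrac{\zeta_k}{2}\|g_k\|^2,\tag{9}$$

$$\delta_{k+1}\le g_k^\top(x_k-x^\star)-\tfrac{\zeta_k}{2}\|g_k\|^2.\tag{10}$$

*Potential.* By (2), $u_{k+1}=\beta_ky_{k+1}-(\beta_k-1)y_k-x^\star=u_k-\zeta_k\beta_kg_k$. Multiply (9) by $2\zeta_k\beta_k(\beta_k-1)=2\zeta_k\beta_{k-1}^2$, multiply (10) by $2\zeta_k\beta_k$, and add:

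$$2\zeta_k\beta_k^2\delta_{k+1}-2\zeta_k\beta_{k-1}^2\delta_k\le2\zeta_k\beta_kg_k^\top u_k-\zeta_k^2\beta_k^2\|g_k\|^2=\|u_k\|^2-\|u_{k+1}\|^2.\tag{11}$$

Since $\zeta_k\le\zeta_{k-1}$ and $\delta_k\ge0$, we get $V_{k+1}\le V_k$. By (3) and (7),

$$\frac{\varepsilon T^2}{2}\big(f(y_T)-f^\star\big)\le2\zeta_{T-1}\beta_{T-1}^2\delta_T\le V_T\le V_1,$$

which is (5). If $T\ge D/\varepsilon$, then (4) bounds the right-hand side of (5) by $\varepsilon/(2\log n)$. ■

### B. Proof of Lemma 1

Write $\lambda_i=\lambda_i(A(y))$. Then $f_\mu(y)-f(y)=\mu\log\sum_ie^{(\lambda_i-\lambda_1)/\mu}$. The sum lies in $[1,n]$ and is non-decreasing in $\mu$. This proves (i) and the first claim in (iii).

Smoothness follows from that of the matrix exponential. Fix a unit vector $h$, and express $H=\mathcal{G}^*(h)$ in an orthonormal eigenbasis of $A(y)$, so that $\|H\|\le1$. Let $p_i=e^{\lambda_i/\mu}/\sum_je^{\lambda_j/\mu}$. The standard identities

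$$\tfrac{d}{dt}\mathbf{Tr}\,e^{X+tH}=\mathbf{Tr}(e^{X+tH}H),\qquad \tfrac{d}{dt}e^{X+tH}\big|_{t=0}=\int_0^1e^{sX}He^{(1-s)X}ds$$

give

$$h^\top\nabla f_\mu(y)=\sum_ip_iH_{ii},\qquad \mu\,h^\top\nabla^2f_\mu(y)h=\sum_{i,j}H_{ij}^2\int_0^1p_i^sp_j^{1-s}ds-\Big(\sum_ip_iH_{ii}\Big)^2.$$

The first expression is at most $1$. In the second, keeping only the terms with $i=j$ leaves a variance, so it is nonnegative. This proves (ii). Finally, $p_i^sp_j^{1-s}\le sp_i+(1-s)p_j$ bounds the second expression by $\sum_ip_i(H^2)_{ii}\le1$, which completes (iii). ■

### C. Proof of Proposition 1

Since $\beta_0=0$, we have $V_1=\|u_1\|^2$, and (1) gives $\mu_k=\tau$ for all $k\ge1$. The second line of (8) with $z=y_k$ then gives (9) with $\delta_k-\varepsilon/2$ in place of $\delta_k$. Hence (11) and (7) yield

$$V_{k+1}\le V_k-\varepsilon\zeta_k\beta_{k-1}^2\le V_k-\varepsilon^2\beta_{k-1}^2.$$

Summing over $k=1,\dots,K$ and using $V_{K+1}\ge0$ and (3), we obtain

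$$\frac{\|u_1\|^2}{\varepsilon^2}\ge\sum_{k=2}^K\frac{k^2}{4}\ge\frac{K^3-1}{12}.$$

■

### D. Proof of Theorem 2

By (7) and induction, $\tau\le\zeta_k\le\zeta_{k-1}$ for all $k\ge1$. At an accepted step, $V_{k+1}\le V_k$ as in Appendix A. At a default step, the Hessian bound and convexity give, for any $z$,

$$f_\tau(y_{k+1})\le f_\tau(x_k)-\tfrac\tau2\|g_k\|^2\le f_\tau(z)+g_k^\top(x_k-z)-\tfrac\tau2\|g_k\|^2.$$

Since $f_\tau(y_k)\le f_{\mu_k}(y_k)$, inequality (9) still holds. Since $f_\tau(x^\star)\le f^\star+\varepsilon/2$, inequality (10) holds with $\varepsilon/2$ added on the right. The combination (11) now gives $V_{k+1}\le V_k+\varepsilon\tau\beta_k$.

By (3), $\sum_{k=1}^{T-1}\beta_k\le\beta_{T-1}^2$. Therefore

$$2\tau\beta_{T-1}^2\delta_T\le V_T\le V_1+\varepsilon\tau\beta_{T-1}^2,$$

and (6) follows from $\beta_{T-1}\ge T/2$. The two iteration counts follow from $V_1=D^2/(8\log n)$ when $\beta_0=0$, and from (4) in general. ■

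### E. Proof of Remark 2

Let $q=b/(\kappa-1)<1$, so that $q/(1-q)=b(a-1)$. The fraction in (1) is at most $q\mu_k\beta_k^2/\beta_{k+1}^2$. By induction, for $k\ge1$,

$$\tau\le\mu_{k+1}\le\mu_k\le\max\{\tau,\ q^k\mu_0\beta_0^2/\beta_k^2\}.$$

Appendix D thus applies with $f_{\mu_{k+1}}$ in place of $f_\tau$, and the term added to (10) becomes $\mu_{k+1}\log n$. Since $2\beta_k\le(\beta_k+\frac12)^2\le\beta_{k+1}^2$, a default step increases the potential by at most

$$2\tau\beta_k\mu_{k+1}\log n\le\varepsilon\tau\beta_k+q^{k+1}\mu_0\tau\beta_0^2\log n.$$

Summing the geometric series gives the stated replacement for $V_1$. It equals $V_1$ when $\beta_0=0$. It also satisfies (4), because $\tau\le\zeta_0$ and $b(a-1)\le ab-b+a$. ■
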